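# The Exact Learning Curve of Classifiers Built from Different Subsets of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well k learners, each holding its own subset of the features, can learn together without pooling their data. Each learner has a large dictionary of base hypotheses, and the label has an arbitrary joint distribution with one unknown hypothesis from each dictionary. For every such distribution, we find the minimax generalization error up to a factor 1 + o(1), among all protocols whose sample size and communication are subpolynomial in the dictionary sizes. It is half the mass of the largest balanced part of the distribution on which every single view carries too little information about the label. A parameter-free additive vote attains this curve. The lower bound is unconditional, and it loses only a constant factor when communication is raised to any fixed power below one of the dictionary size. It follows that the weak learning assumption of boosting is necessary for every method of this kind. With n hypotheses per view, a majority of k views requires Θ(k² log n) examples and a decision list can require exponentially many in k, whereas O(k log n) suffice on pooled data.

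**Keywords:** Machine learning, boosting, subsets of features, learning curves, hard cores, communication complexity.

## 1. Introduction

Many learning problems describe each example by several views. A patient may be known through a written report, a genetic sequence and a set of images. Each view has its own learning algorithm, which searches a very large dictionary of candidate markers, such as phrases, motifs or shapes. Suppose that one marker per view matters and that the diagnosis is a function of these markers. An algorithm with access to everything could examine all combinations of candidates. An ensemble method instead leaves each view with its learner and organizes an exchange of predictions and weights. How much accuracy does this cost, and which exchange is the best?

Janodet, Sebban and Suchier [16] set the goal of combining such specialized learners in an optimal way. In their algorithms 2-BOOST and k-BOOST, the learners share one distribution over the examples. They proved that 2-BOOST converges under a weak learning assumption, observed that it outperforms independently boosted learners, and suggested that k-BOOST might handle any problem with heterogeneous features. Other cooperative boosters followed [20, 25]. More recent protocols for collaborative prediction [9] and for networks of learners [3, 18] also compete with additive models of the views.

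These works analyze particular schemes. They leave open that another exchange, ending in a more complex classifier, could learn more rules or use far fewer examples. The known sample lower bounds for boosting and for Winnow [21, 28] do not exclude this, because they concern classes that remain hard on pooled data. Communication lower bounds for learning mostly split the examples rather than the features [1, 5, 10, 17, 31]. For split features, there are bounds for restricted optimization methods [8] and for estimating correlations [12, 33].

In this paper, we compare all possible exchanges. Let view j have $n_j$ candidate markers, let $z_j$ be the relevant one, and let $\mu$ be the joint distribution of $(z_1,\dots,z_k)$ and the label $y$. We make no assumption on $\mu$, so the views may be dependent and the label may be noisy. When the number $m$ of examples and the communication are subpolynomial in the $n_j$, we prove that the minimax error is

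$$
\Big(\frac12+o(1)\Big)\max\Big\{|\nu| \;:\; 0\le\nu\le\mu,\ \ \nu\text{ balanced},\ \ m\,|\nu|\,I_\nu(z_j;y)\le \ln n_j\ \text{ for all } j\Big\}. \tag{1}
$$

Here $|\nu|$ is the mass of the measure $\nu$, *balanced* means that both labels have the same mass, and $I_\nu$ is mutual information under $\nu/|\nu|$. Each information constraint involves one view only. No amount of computation or number of rounds lets the learners profit from information that is visible only jointly.

The formula has a strong consequence for noise-free rules. Any rule that can be learned in this way from polynomially many examples satisfies the weak learning assumption with an inverse polynomial edge, so boosting already learns it. The formula also gives a k-to-k² gap for majorities, of the kind known for polynomial-time sparse estimation under planted clique conjectures [6]. For decision lists, whose attribute-efficient learning is a long-standing question [19], it gives an exponential gap. Our gaps concern communication and need no conjecture.

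We use several earlier ideas. The measure $\nu$ is a finite-sample analogue of Impagliazzo's hard core [15], with Holenstein's factor two [14]. Noarov and Roth [24] extract hard cores from the mistakes of an online booster. The ratio of $\ln n$ to the information in one feature governs separate decoding in group testing [29]. For a single view, (1) parallels the sharp bounds for prediction with expert advice [7, 11]. Our algorithm combines boosting by filtering [30] with the mistake-driven Bayesian relatives of Winnow [22, 23]. Our lower bound hides a coordinate, as in [5, 26, 31], and uses rectangle and information arguments developed for set disjointness [2, 27]. To our knowledge, the characterization (1) and the optimality of an additive vote among all protocols at each sample size are new.

This article has the following plan. Section 2 presents the model and the algorithm k-FILTER. Section 3 bounds the error of this algorithm. Section 4 proves the matching lower bound and the main result, Theorem 4.2. Section 5 computes the curve for noise-free rules, and Section 6 concludes. An Appendix treats learners whose subsets of features overlap.

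## 2. The Model and the Algorithm k-FILTER

### 2.1. Learners and Protocols

Learner $j\in\{1,\dots,k\}$ has a dictionary of $n_j\ge2$ base hypotheses with values in a finite set $A$ of size $q\ge 2$. We represent its view of an instance by the list of their outputs, $x_j=(x_{j1},\dots,x_{jn_j})\in A^{n_j}$, and call these outputs *features*. Every finite dictionary can be represented in this way. We write

$$d_j=\ln n_j,\qquad \mathbf d=(d_1,\dots,d_k),\qquad d=\min_j d_j .$$

Information is measured in nats.

**Definition 2.1.** Let $\mu$ be a distribution over $A^k\times\{-1,+1\}$. A distribution $\mathcal D$ of labelled instances *contains* $\mu$ if there are indices $i_1,\dots,i_k$ such that $(x_{1i_1},\dots,x_{ki_k},y)$ has distribution $\mu$.

Nothing is assumed about the other features. The $m\ge1$ training examples and the test example are drawn independently from $\mathcal D$.

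**Definition 2.2.** In a *B-bit protocol*, learner $j$ receives view $j$ of the training instances. The training labels, the whole test instance and a random string are public. The learners write at most $B$ bits on a common board. The public data and the board determine who writes next, when to stop, and the final prediction. We denote by $\varepsilon^*(\mu,m,B)$ the infimum, over these protocols, of the worst probability of a wrong prediction over all $\mathcal D$ containing $\mu$.

The protocol may depend on $\mu$, and its computations are unrestricted. Since the test instance is public, the learned classifier may be an arbitrary function of all the views. Voting, stacking and cascades of dictionary hypotheses are such protocols. So is k-BOOST: in each round, a learner need only write the name of its hypothesis and its $m$ predictions.

### 2.2. Hard Cores

Let $\nu$ be a nonnegative measure on $A^k\times\{-1,+1\}$, whose points we write $(z,y)$. Let $\nu_j(a,y)$ and $\nu_j(a)$ be its marginals on $(z_j,y)$ and on $z_j$. We set

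$$
\tau_j(a)=\frac{\nu_j(a,+1)-\nu_j(a,-1)}{\nu_j(a)},\qquad
J_j(\nu)=\sum_{a,y}\nu_j(a,y)\ln\frac{2\nu_j(a,y)}{\nu_j(a)}=\sum_a\nu_j(a)\,\psi(\tau_j(a)),
$$

where terms of zero mass are omitted and

$$
\psi(t)=\frac{1+t}{2}\ln(1+t)+\frac{1-t}{2}\ln(1-t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}. \tag{2}
$$

The function $\psi$ is convex, and $t^2/2\le\psi(t)\le t^2\ln2$ on $[-1,1]$. If $\nu$ is balanced, then $J_j(\nu)=|\nu|\,I_\nu(z_j;y)$.

**Definition 2.3.** Let $\mu$ be a nonnegative measure and $\mathbf r\in[0,\infty)^k$. An *$\mathbf r$-hard core* of $\mu$ is a balanced measure $0\le\nu\le\mu$ such that $J_j(\nu)\le r_j$ for all $j$. The largest mass of such a measure is denoted $\rho(\mu,\mathbf r)$.

The maximum exists by compactness. The maximum in (1) is $\rho_m:=\rho(\mu,\mathbf d/m)$.

**Lemma 2.1.**

(a) $\rho$ is nondecreasing, concave and positively homogeneous in the pair $(\mu,\mathbf r)$. In particular, $\rho(\mu,c\mathbf r)\ge c\,\rho(\mu,\mathbf r)$ for $0\le c\le1$.

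(b) If the rarer label has mass $p$ under $\mu$, then $\min(2p,r_1,\dots,r_k)\le\rho(\mu,\mathbf r)\le2p$.

(c) Suppose that $0\le\nu\le\mu$, that $J_j(\nu)\le r_j$ for all $j$, and that the two label masses of $\nu$ differ by $D\ge0$. Then $\rho(\mu,\mathbf r)\ge|\nu|-D$.

**Proof:**
Each $J_j$ is positively homogeneous, and it is convex by the log-sum inequality. So the admissible triples $(\nu,\mu,\mathbf r)$ form a convex cone, which gives (a).

For (b), the masses of the balanced measures below $\mu$ fill the interval $[0,2p]$, and $J_j(\nu)\le|\nu|$ always holds.

For (c), the label has entropy at most $\ln 2$, so

$$J_j(\nu)\ \ge\ |\nu|\,I_\nu(z_j;y)=\min_Q\sum_y\nu(y)\,\mathrm{KL}\big(\nu_j(\cdot\mid y)\,\|\,Q\big),$$

with equality when $\nu$ is balanced. Scale down the part of $\nu$ carrying the heavier label until the measure is balanced. This removes mass $D$ and preserves the conditional distributions, so the right-hand side does not increase. The result is an $\mathbf r$-hard core. □

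### 2.3. The Algorithm

In k-FILTER, each feature has a capital and bets a fraction of it on the label. A learner announces only the total of its bets. An example is used for training only when the joint vote has margin below 1, so all the learners train on the same filtered sample.

We add a learner 0 with a single constant feature ($n_0=1$), which anyone can simulate. Its role is to keep the filtered sample balanced.

---

**Algorithm 1** Pseudo-code of k-FILTER.

**Require:** a sequence of examples $(x^1,y^1),\dots,(x^M,y^M)$

**Ensure:** a prediction of each $y^t$, made before $y^t$ is read

For $0\le j\le k$ and $1\le i\le n_j$, set $w_{ji}\leftarrow \frac1{(k+1)n_j}$ and set all counts $N_{ji}(a,y)$ to 0.

**for** $t=1$ **to** $M$ **do**

1. Each learner $j$ computes, for each $i$ and with $a=x^t_{ji}$,
$$c_{ji}\leftarrow\frac{N_{ji}(a,+1)-N_{ji}(a,-1)}{N_{ji}(a,+1)+N_{ji}(a,-1)+2}.$$
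2. Each learner $j$ announces $\sum_i w_{ji}c_{ji}$, rounded to the nearest multiple of $\frac1{(k+1)M}$. Let $f_t$ be the sum of the announcements.
3. Predict $\mathrm{sign}(f_t-U_t)$, where $U_t$ is drawn uniformly from $[-1,1]$.
4. If $y^tf_t<1$, *keep* the example: for all $j,i$, multiply $w_{ji}$ by $1+y^tc_{ji}$ and add 1 to $N_{ji}(x^t_{ji},y^t)$.

**end for**

---

Learner $j$ performs $O(n_j)$ arithmetic operations per example. The set of kept examples does not depend on the $U_t$.

To classify a test instance, we use the conversion of [13]. We take $M=m+1$, draw $t$ uniformly from $\{0,\dots,m\}$, run the algorithm on the first $t$ training examples, and present the test instance next.

## 3. Theoretical Results on the Error of k-FILTER

We show that the algorithm makes about half a mistake per kept example, and that the kept examples nearly form a hard core.

### 3.1. The Number of Mistakes

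In this subsection the sequence of examples is arbitrary. Let $T$ be the number of examples kept so far, and let $W=\sum_{j,i}w_{ji}$ be the total capital.

**Lemma 3.1.** At all times, $W\le T+2$ and the expected number of mistakes is at most $T/2+1$.

**Proof:**
Initially $W=1$. A kept example adds $y^t\sum_{j,i}w_{ji}c_{ji}$ to $W$, and this is within $1/M$ of $y^tf_t$. Hence

$$\Big|W-1-\sum_{t\text{ kept}}y^tf_t\Big|\le1 .$$

Every term of the sum is below 1, so $W\le T+2$. Every capital stays positive, so the sum is at least $-2$.

The probability of a mistake is 0 on a discarded example and at most $(1-y^tf_t)/2$ on a kept one. These probabilities add up to at most $T/2+1$. □

In particular, all announcements lie in $[-M-2,M+2]$. With $M=m+1$, the algorithm therefore uses at most

$$B_0(k,m)=k(m+1)\big\lceil\log_2\big(2(k+1)(m+2)^2\big)\big\rceil$$

bits, whatever the sizes of the dictionaries.

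Now fix any indices $i_1,\dots,i_k$ and put $z^t=(x^t_{1i_1},\dots,x^t_{ki_k})$. Let $\hat\mu$ be the counting measure of all $M$ pairs $(z^t,y^t)$, and let $\kappa\le\hat\mu$ be that of the kept pairs. We define

$$\ell=\ln(k+1)+(q+1)\ln(M+2).$$

**Lemma 3.2.** We have $J_j(\kappa)\le d_j+\ell$ for $1\le j\le k$. Moreover, the two label masses of $\kappa$ differ by at most $\sqrt{2\ell T}$.

**Proof:**
Consider feature $i_j$ and drop the indices from its counts. An update with value $a$ and label $y$ multiplies its capital by $2(N(a,y)+1)/(N(a,+1)+N(a,-1)+2)$. Multiplying these factors gives

$$
w_{ji_j}=\frac{2^T}{(k+1)n_j}\prod_a\frac{\kappa_j(a,+1)!\;\kappa_j(a,-1)!}{(\kappa_j(a)+1)!}\ \ge\ \frac{\exp(J_j(\kappa))}{(k+1)\,n_j\,(T+1)^q}, \tag{3}
$$

where we used $\binom{u+v}{u}\le (u+v)^{u+v}/(u^uv^v)$. By Lemma 3.1, this capital is at most $M+2$, which proves the first claim.

Let $D$ be the difference of the label masses, and suppose $T>0$. The same computation for the constant feature gives $T\psi(D/T)\le\ell$. Hence $D^2\le2\ell T$. □

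Put $R=(1+\ell/d)\,\rho(\hat\mu,\mathbf d)$. Since $d_j+\ell\le(1+\ell/d)d_j$, Lemma 3.2 and parts (c) and (a) of Lemma 2.1 give $T-\sqrt{2\ell T}\le R$. This implies $\sqrt T\le\sqrt R+\sqrt{2\ell}$, and therefore $T\le R+\sqrt{2\ell R}+2\ell$. Together with Lemma 3.1, this proves:

**Theorem 3.1.** For every sequence of examples and every choice of $i_1,\dots,i_k$, the expected number of mistakes of k-FILTER is at most $R/2+\sqrt{\ell R/2}+\ell+1$.

### 3.2. The Generalization Error

Let $\mathcal D$ contain $\mu$, and choose the indices of Definition 2.1. The error of the converted algorithm equals $1/M$ times the expected number of mistakes on $M=m+1$ independent examples. For such a sequence, $\mathbb E\hat\mu=M\mu$. By Lemma 2.1(a) and Jensen's inequality,

$$\mathbb E\,\rho(\hat\mu,\mathbf d)\le\rho(M\mu,\mathbf d)=M\rho(\mu,\mathbf d/M)\le M\rho_m .$$

The bound of Theorem 3.1 is increasing and concave in $R$, so we obtain:

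**Theorem 3.2.** Let $\rho'=(1+\ell/d)\rho_m$. On every distribution containing $\mu$, the error of k-FILTER is at most

$$\frac{\rho'}2+\sqrt{\frac{\ell\rho'}{2m}}+\frac{\ell+1}{m}.$$

The algorithm does not use $\mu$. The bound therefore holds simultaneously for every $\mu$ that $\mathcal D$ contains.

## 4. Optimality among All Protocols

We now show that no protocol does appreciably better than a coin on a hard core. The difficulty is that the relevant features may be strongly dependent on one another, and each may be correlated with the label. We must show that the learners can exploit neither fact.

### 4.1. Hiding the Relevant Features

Let $\pi$ be a balanced probability distribution. Let $\pi_j$ be its marginal on $z_j$, let $\tau_j$ be computed from $\pi$, and put $I_j=J_j(\pi)\le\ln 2$.

Given indices $i_1,\dots,i_k$, a *hard example* is generated as follows. We draw $(z,y)$ from $\pi$ and set $x_{ji_j}=z_j$. Every other feature of view $j$ is drawn independently from $\pi_j$.

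Fix a deterministic $B$-bit protocol for $T\ge0$ training examples, and give the test example the number 0. Let $\mathbf y=(y^0,\dots,y^T)$. Let $X_j$ be the $(T+1)\times n_j$ matrix of view $j$, and let $C_j$ be its column $i_j$. We compare two experiments, in both of which the indices $i_j$ are independent and uniform.

- Under $\mathbb P$, the $T+1$ examples are independent hard examples, given the indices.
- Under $\mathbb Q$, the indices, the labels and all the entries are independent. The labels are uniform and the entries of $X_j$ follow $\pi_j$.

Let $\Pi$ be the final content of the board and let $V=(\mathbf y,x^0,\Pi)$. Our first lemma says that under $\mathbb Q$, the variable $V$ reveals little about a random column.

**Lemma 4.1.** $I_{\mathbb Q}(C_j;V)\le(B+q)/n_j$.

**Proof:**
Given $(\mathbf y,x^0)$, entry 0 of $C_j$ follows the empirical distribution $\hat\pi_j$ of the row $x_j^0$. The other entries remain independent with distribution $\pi_j$. Hence

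$$I(C_j;\mathbf y,x^0)=\mathbb E\,\mathrm{KL}(\hat\pi_j\|\pi_j)\le\mathbb E\,\chi^2(\hat\pi_j\|\pi_j)\le(q-1)/n_j .$$

The index $i_j$ is independent of the data and of $\Pi$. The columns $X_{j1},\dots,X_{jn_j}$ of $X_j$ are independent given $(\mathbf y,x^0)$. Therefore

$$
I(C_j;\Pi\mid\mathbf y,x^0)\le I(C_j,i_j;\Pi\mid\mathbf y,x^0)=\frac1{n_j}\sum_iI(X_{ji};\Pi\mid\mathbf y,x^0)\le\frac{I(X_j;\Pi\mid\mathbf y,x^0)}{n_j}\le\frac{B\ln2}{n_j}.
$$

The chain rule gives the result. □

The next lemma removes the dependence between the views and leaves one term per view.

**Lemma 4.2.** For $0<s\le1$, the error of the protocol under $\mathbb P$ is at least

$$\frac12-\sum_{j=1}^k e^{s(T+1)I_j}\left(\frac{2(B+q)}{n_j}\right)^{s/(1+s)} .$$

**Proof:**
Under $\mathbb Q$, the prediction is independent of $y^0$, so its error is $1/2$. Whether the prediction is wrong is determined by $V$. It thus suffices to bound the total variation distance $\delta$ between the two distributions of $V$.

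Fix a value $v$ with $\mathbb Q(V=v)>0$. Each bit on the board depends only on the public data, the earlier bits and the view of its writer. So the event $V=v$ consists of a fixed value of $\mathbf y$ and of separate conditions $X_j\in E_j(v)$, one for each $j$. Define

$$
G_j(v,c)=\frac{\mathbb Q(X_j\in E_j(v)\mid C_j=c)}{\mathbb Q(X_j\in E_j(v))}=\frac{\mathbb Q(V=v,\,C_j=c)}{\mathbb Q(V=v)\,\mathbb Q(C_j=c)} .
$$

Under $\mathbb P$, given $\mathbf y$ and $C_1,\dots,C_k$, the matrices are independent and $X_j$ has distribution $\mathbb Q(\cdot\mid C_j)$. It follows that

$$\mathbb P(V=v)=\mathbb Q(V=v)\;\mathbb E_{\mathbb P}\Big[\prod_jG_j(v,C_j)\,\Big|\,\mathbf y\Big].$$

Given the labels, the distribution of $C_j$ under $\mathbb P$ has density

$$L_j(\mathbf y,c)=\prod_{t=0}^T\big(1+y^t\tau_j(c^t)\big)$$

with respect to its distribution under $\mathbb Q$.

Now $\delta=\sum_v(\mathbb Q(V=v)-\mathbb P(V=v))_+$, and $1-\prod_jG_j\le\sum_j(1-G_j)_+$ for nonnegative numbers $G_j$. We deduce

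$$\delta\le\sum_j\mathbb E'\big[L_j\,(1-G_j)_+\big], \tag{4}$$

where under $\mathbb E'$ the arguments $v$ and $c$ are drawn *independently* from the distributions of $V$ and $C_j$ under $\mathbb Q$. We apply Hölder's inequality to each term, with exponents $1+s$ and $(1+s)/s\ge2$.

For the first factor, note that $0\le\binom{1+s}{2l}\le\frac{s(1+s)}{2l(2l-1)}$ for every $l\ge1$. Comparing the binomial series with (2) gives

$$\tfrac12\big((1+t)^{1+s}+(1-t)^{1+s}\big)\le1+s(1+s)\psi(t)\qquad(|t|\le1).$$

Under $\mathbb E'$, the labels are uniform and independent of $c$. So

$$\mathbb E'[L_j^{1+s}]\le\big(1+s(1+s)I_j\big)^{T+1}\le e^{s(1+s)(T+1)I_j}. \tag{5}$$

For the second factor, we use $(1-u)_+^2\le2(u\ln u-u+1)$ for $u\ge0$, and $\mathbb E'G_j=1$:

$$\mathbb E'\big[(1-G_j)_+^{(1+s)/s}\big]\le\mathbb E'\big[(1-G_j)_+^2\big]\le2\,\mathbb E'[G_j\ln G_j]=2I_{\mathbb Q}(C_j;V). \tag{6}$$

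Combining (4), (5), (6) and Lemma 4.1 proves the lemma. □

### 4.2. The Lower Bound

We now return to an arbitrary $\mu$. Outside the hard core, we make all the features of a view equal, so that these examples say nothing about the indices.

**Theorem 4.1.** Let $0<\beta<1$ and $0<s<1/3$, and suppose that $2(B+q)\le n_j^\beta$ for every $j$. Then, for every $\mu$ and every $m$,

$$\varepsilon^*(\mu,m,B)\ \ge\ \Big(\frac12-2k\,e^{-s^2(1-\beta)d}\Big)\;\rho\Big(\mu,\ (1-3s)(1-\beta)\frac{\mathbf d}{m}\Big).$$

**Proof:**
Let $\nu$ be a largest hard core for the stated parameters. We may assume that its mass $\rho$ is positive. With $\pi=\nu/\rho$, we have

$$m\rho I_j\le(1-3s)(1-\beta)d_j. \tag{7}$$

Draw the indices uniformly and define $\mathcal D$ as follows. With probability $\rho$, an example is a hard example for $\pi$. Otherwise it is *easy*: we draw $(z,y)$ from $(\mu-\nu)/(1-\rho)$ and set every feature of view $j$ to $z_j$. For all values of the indices, $\mathcal D$ contains $\mu$.

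Condition on the test example being hard, which has probability $\rho$. Also condition on the random string, on which training examples are hard, and on the values of the easy ones. All of these are independent of the indices. What remains is a deterministic protocol in the experiment $\mathbb P$, so Lemma 4.2 applies.

The number $T$ of hard training examples is binomial with parameters $m$ and $\rho$. Since $I_j\le\ln2$ and $e^u-1\le u(1+u)$ on $[0,1]$,

$$\mathbb E\,e^{s(T+1)I_j}\le2\exp\big(m\rho(e^{sI_j}-1)\big)\le2\exp\big(s(1+s)m\rho I_j\big).$$

By (7), the average of the $j$-th term in Lemma 4.2 is then at most

$$2\exp\Big(s(1-\beta)d_j\Big[(1+s)(1-3s)-\frac1{1+s}\Big]\Big)\le2e^{-s^2(1-\beta)d_j}.$$

The claimed bound thus holds on average over the indices, and hence for some choice of them. □

### 4.3. The Learning Curve

The two bounds now meet. In the next statement, all the parameters, including $k$, $q$ and $\mu$, may vary along the sequence.

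**Theorem 4.2.** Consider any sequence of problems such that $B\ge B_0(k,m)$ and $\ln B+q\ln(m+1)=o(d)$. Then

$$\varepsilon^*(\mu,m,B)=\Big(\frac12+o(1)\Big)\,\rho(\mu,\mathbf d/m).$$

If $\rho_m\ge d/m$, this error is attained by k-FILTER. Otherwise it is attained by a constant classifier.

**Proof:**
The assumptions imply $d\to\infty$, $\ln k=o(d)$ and $\ell=o(d)$.

For the lower bound, take $\beta=\ln(2(B+q))/d=o(1)$. Let $s$ tend to 0 slowly enough that $ke^{-s^2(1-\beta)d}\to0$. Theorem 4.1 and Lemma 2.1(a) give $\varepsilon^*\ge(1/2-o(1))\rho_m$.

For the upper bound, suppose first that $\rho_m\ge d/m$. Then Theorem 3.2 gives an error of at most $(1/2+O(\sqrt{\ell/d}))\rho_m$. If $\rho_m<d/m$, Lemma 2.1(b) forces $\rho_m=2p$. Predicting the commoner label then has error $p=\rho_m/2$. □

The same argument shows that a much larger budget helps little. Raising $B$ to $e^{\beta d}$, for a fixed $\beta<1$, leaves the error at least $(1-\beta-o(1))\rho_m/2$.

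## 5. Results on Noise-Free Rules

Let $g$ be a function from $A^k$, or from a subset of it, onto $\{-1,+1\}$. Suppose that $y=g(x_{1i_1},\dots,x_{ki_k})$ for unknown indices and an arbitrary distribution of instances. We denote the minimax error of this problem by $\varepsilon^*(g,m,B)$, and define

$$\Lambda(g)=\max_\pi\ \min_j\ \frac{d_j}{I_\pi(z_j;y)}\ \in[d,\infty],$$

where $\pi$ ranges over the balanced probability distributions with $y=g(z)$.

Every nonzero hard core is a multiple $\rho\pi$ of such a distribution, and we are free to take $\mu=\pi$. So the largest possible value of $\rho(\mu,c\,\mathbf d/m)$ is $\min(1,c\Lambda/m)$. For the lower bound we apply Theorem 4.1. For the upper bound we apply Theorem 3.2 when $m\ge\Lambda$, and toss a coin otherwise. This gives:

**Theorem 5.1.** Under the assumptions of Theorem 4.2,

$$\varepsilon^*(g,m,B)=\Big(\frac12+o(1)\Big)\min\Big(1,\frac{\Lambda(g)}m\Big).$$

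Thus $\Lambda(g)$ is a sharp threshold. With fewer examples, no protocol has a constant advantage over a coin. With more, the optimal error is asymptotic to $\Lambda(g)/(2m)$.

### 5.1. Necessity of the Weak Learning Assumption

Assume that all dictionaries have size $n$. The edge that some view can always offer on a balanced distribution is

$$\Gamma(g)=\min_\pi\max_j\max_{u:A\to\{-1,+1\}}\mathbb E_\pi[y\,u(z_j)]=\min_\pi\max_j\mathbb E_\pi|\tau_j(z_j)| .$$

Since $\psi(\mathbb E|\tau_j|)\le J_j(\pi)\le(\ln2)\,\mathbb E|\tau_j|$, we have

$$\frac{\log_2n}{\Gamma(g)}\le\Lambda(g)\le\frac{2\ln n}{\Gamma(g)^2}. \tag{8}$$

Theorem 4.1 with $\beta=1/2$ and $s=1/6$ now yields a converse to boosting.

**Corollary 5.1.** If $2(B+q)\le\sqrt n$ and $m\le\Lambda(g)/4$, then $\varepsilon^*(g,m,B)\ge1/2-2kn^{-1/72}$. This applies in particular when $4m\,\Gamma(g)\le\log_2n$.

The edge $\Gamma(g)$ vanishes exactly when some distribution on the positive inputs and some distribution on the negative inputs have the same marginals. By the separation theorem, this happens exactly when $g$ is not of the form $\mathrm{sign}(\sum_ju_j(z_j))$. Such a rule, for instance the parity of two views, cannot be learned from any number of examples. The universality hoped for in [16] therefore fails, for k-BOOST and for every other protocol within this budget.

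With unequal dictionaries, $\Lambda$ also tells us which one controls generalization. Section 4.2 of [16] assigns to a union of two classes the smaller of their VC dimensions, although the union has at least the larger one. A minimum is nevertheless correct when each view $j$ alone has an edge $\Gamma_j$ on every $\pi$, since then $\Lambda\le\min_j2d_j/\Gamma_j^2$. It is not correct in general. For the disjunction of two bits, fixing either bit to 0 shows that $\Lambda\ge\max(d_1,d_2)/\ln2$.

### 5.2. Three Examples

We again take $n_j=n$. On pooled data, the Halving algorithm [22] and the conversion of Section 2.3 learn any known rule with error at most $k\log_2n/m$.

The *alternating decision list* on $\{0,1\}^k$ outputs $(-1)^l$, where the *level* $l$ is the first index with $z_l=1$, or $k+1$ if there is none. Let $\varphi=(1+\sqrt5)/2$.

**Proposition 5.1.** As $k$ grows:

1. for the disjunction, $\Lambda\sim2k\log_2n$;
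2. for the majority with $k$ odd, $\Lambda=\ln n/\psi(1/k)\sim2k^2\ln n$;
3. for the alternating decision list, $\Lambda=\Theta(\varphi^k\ln n)$.

**Proof:**
*Disjunction.* Negative examples have all bits equal to 0. On positive examples, some bit equals 1 with probability $a\ge1/k$, and $a=1/k$ can hold for all bits at once. The information of such a bit is $H(a/2)-H(a)/2$, where $H$ is the binary entropy. This is increasing in $a$ and asymptotic to $(a\ln2)/2$ as $a\to0$.

*Majority.* Take $A=\{-1,+1\}$. Since $y\sum_jz_j\ge1$, some $j$ has $\mathbb E|\tau_j|\ge1/k$, and so $J_j\ge\psi(1/k)$. Equality holds for every $j$ under the uniform distribution on $\{\sum_jz_j=y\}$.

*Decision list, lower bound on $\Lambda$.* Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers. For each level $l$, use the input of that level in which, for $j>l$, we have $z_j=1$ exactly when $j-l$ is odd. Give mass 1 to level 1, mass $F_{l-1}$ to level $l$ for $2\le l\le k$, and mass $F_k-F_{k-1}$ to level $k+1$.

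For $l\le k$, the levels $l,l-2,\dots$ have total mass $F_l$, so each label has mass $F_k$. For $j\ge2$, the event $z_j=1$ has mass $F_{j-1}$ under each label, so $J_j=0$. After normalization, $\mathbb E|\tau_1|=1/F_k$. By (8), $\Lambda\ge F_k\log_2n$.

*Decision list, upper bound on $\Lambda$.* Let $\pi$ satisfy $J_j\le\eta$ for all $j$. Let $S_j$ be the probability that the level is at most $j$, given $y=(-1)^j$. Thus $S_{-1}=S_0=0$ and $S_k=1$.

Let $\alpha$ and $\alpha'$ be the probabilities of $z_j=1$ given this label and given the other one. Then $S_j-S_{j-2}\le\alpha$ and $\alpha'\le S_{j-1}$. Keeping only the term $z_j=1$ in $J_j$, we get

$$\eta\ge\frac{(\alpha-\alpha')^2}{4(\alpha+\alpha')}\ge\frac{(\sqrt\alpha-\sqrt{\alpha'})^2}4 .$$

Hence $\sqrt{S_j}\le\sqrt{S_{j-1}+S_{j-2}}+2\sqrt\eta$. By induction and the triangle inequality in the plane, $\sqrt{S_j}\le2\sqrt\eta\sum_{i\le j}\sqrt{F_i}$. Taking $j=k$ gives $1/\eta=O(\varphi^k)$. □

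Separating the views therefore leaves the order $k\log n$ intact for disjunctions. It costs a factor of order $k$ for majorities, and an exponential factor for this decision list.

### 5.3. The Value of More Communication for Two Views

Theorem 4.1 loses a factor $1-\beta$ at budget $n^\beta$. For two views, the setting of 2-BOOST, we show that this factor is correct up to the additive cost of learning from pooled data.

**Proposition 5.2.** Fix $0<\beta<1$ and a rule $g$ on two views with $\Lambda<\infty$. Let $n_1=n_2=n\to\infty$, $\Lambda\le m=n^{o(1)}$ and $B=n^\beta$. Then

$$(1-\beta-o(1))\frac\Lambda{2m}\ \le\ \varepsilon^*(g,m,B)\ \le\ (1-\beta+o(1))\frac\Lambda{2m}+\frac{2\log_2n}m .$$

**Proof:**
The lower bound follows from Theorem 4.1, applied with $\beta+o(1)$.

For the upper bound, fix $0<\beta'<\beta$ and let $r=(1-\beta')d+\ell$. Run k-FILTER until $T-\sqrt{2\ell T}>r\Lambda/d$, or until the sequence ends. By Lemma 3.1, this phase makes at most $(1-\beta'+o(1))\Lambda/2$ expected mistakes.

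If the inequality is reached, Lemmas 2.1(c) and 3.2 show that one of the two relevant features has $J_j(\kappa)>r$. By (3), its capital is at least $(M+2)n^{-\beta'}$. Since $W\le M+2$, at most $n^{\beta'}$ features have so large a capital.

From then on, the learners announce the values of these features on each new instance. Every pair with an announced member can be evaluated by one of the two learners, and the relevant pair is among them. By exchanging vote counts, the learners run Halving on these pairs, with $g$ extended arbitrarily if it is partial. This makes at most $2\log_2n$ further mistakes.

The total communication is $n^{\beta'+o(1)}$. We apply the conversion of Section 2.3 and let $\beta'$ tend to $\beta$. □

The additive term can be arbitrarily small relative to the main one. Consider the rule $z_1\ge z_2$ on $\{1,\dots,q\}^2$. The uniform distribution on the pairs $(a,a)$ and $(a,a+1)$ with $a<q$ gives $\Gamma\le1/(q-1)$, so $\Lambda\ge(q-1)\log_2n$.

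## 6. Conclusion

We have determined the best error that specialized learners can reach together without pooling their features. It is half the mass of the largest hard core, for every joint distribution of the relevant features and the label. One shared filter and an additive vote attain it. This supports the design proposed in [16], where the learners train on a common distribution and add their votes, and it shows that more elaborate exchanges cannot improve the leading term.

The result has limits. It concerns the expected error, and it is a worst case over the irrelevant features. A structured dictionary on short inputs may allow the learners to pool their raw data cheaply, in which case the lower bound constrains only methods that treat the dictionary as generic. The exact curve at budget $n^\beta$ remains open in general, as does the exact curve for overlapping subsets.

## Appendix: From Disjoint to Overlapping Subsets

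One may hope to escape the lower bound by training a learner on every pair or triple of views. We show that the corresponding hard core still determines the curve, up to a constant factor in the sample size when the subsets have bounded size.

Let all views have $n$ features. There are $K\ge2$ learners, and learner $e$ sees the views in a set $S_e\subseteq\{1,\dots,k\}$ of size at most $\Delta$. In this Appendix the test instance is also private: each learner sees its own views of it, and all messages count towards $B\ge1$.

We write $\varepsilon^*_{\mathcal S}$ for the minimax error. We define $J_e$ as before, with the tuple $z_{S_e}$ in place of $z_j$. Let $\rho_{\mathcal S}(\mu,r)$ be the largest mass of a balanced $\nu\le\mu$ with $J_e(\nu)\le r$ for all $e$.

For the upper bound, learner $e$ runs k-FILTER on tuples of features, one from each of its views. This is a dictionary of size at most $n^\Delta$, which we pad to that size, with at most $q^\Delta$ values. If $B\ge B_0(K,m)$ and $\ln K+q^\Delta\ln(m+1)=o(\ln n)$, the upper-bound argument of Theorem 4.2 gives

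$$\varepsilon^*_{\mathcal S}(\mu,m,B)\le\Big(\frac12+o(1)\Big)\rho_{\mathcal S}\Big(\mu,\frac{\Delta\ln n}m\Big).$$

Lemma 4.2 no longer applies, since the learners share data. We use instead a theorem of Sherstov [32]. Suppose that $K$ players must decide whether sets $Y_1,\dots,Y_K\subseteq\{1,\dots,N\}$ have a common element, and that player $e$ sees every set except $Y_e$. Then every public-coin protocol with error at most $1/3$ uses $\Omega(\sqrt N/(2^KK))$ bits.

**Theorem A.1.** There is an absolute constant $C$ such that

$$\varepsilon^*_{\mathcal S}(\mu,m,B)\ge\Big(\frac12-C\sqrt{2^KKB\,n^{-1/8}}\Big)\,\rho_{\mathcal S}\Big(\mu,\frac{\ln n}{8m}\Big).$$

**Proof:**
Let $\nu=\rho\pi$ be a largest hard core, with $\rho>0$ and $|\pi|=1$. Suppose that a protocol has error at most $(1/2-\delta)\rho$, with $\delta>0$, on all distributions containing $\mu$. We use it to decide whether $Y_1,\dots,Y_K$ have a common element, where $N=\lfloor n^{1/4}\rfloor$.

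*Construction.* Arrange $N^4$ of the feature positions into $N$ blocks of length $N^3$, and make the remaining features constant. A position holds a $k$-tuple, with one entry per view. Using public coins, the players choose an independent uniform special position in each block.

They then generate $m$ training examples, each hard with probability $\rho$, and one hard test example.

- In an easy example, $(z,y)$ follows $(\mu-\nu)/(1-\rho)$ and all positions hold $z$.
- In a hard example, $y$ is uniform and the positions are independent given $y$. Special positions follow $\pi(z\mid y)$, and the others follow the marginal $\pi(z)$.

Finally, view $j$ of block $b$ is overwritten by a fixed symbol whenever there is an $e$ with $b\notin Y_e$ and $j\notin S_e$. For $j\in S_{e'}$, this condition does not involve $Y_{e'}$. So player $e'$ can construct the input of learner $e'$, and the players can simulate the protocol.

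*The sets have a common element $b$.* Block $b$ is not overwritten, so the distribution of the training examples contains $\mu$. The error on a hard test example is thus at most $1/2-\delta$.

*The sets have no common element.* For each block, there is an $e$ such that only views in $S_e$ survive. Condition on all labels, on the types of the examples and on the easy examples. Let $T$ be the number of hard training examples. The blocks are now independent.

Compare the restriction of a block to $S_e$ with the experiment in which its special position also follows $\pi(z)$. The likelihood ratio is the average over the $N^3$ positions of $\prod_t(1+y^t\tau_e(z^t_{S_e}))$, where $t$ ranges over the hard examples. In the comparison experiment, these products are independent, with mean 1 and second moment $(1+\eta_e)^{T+1}$, where $\eta_e=\mathbb E_\pi\tau_e^2\le\min(1,2J_e(\pi))$.

The $\chi^2$ divergence of the block, averaged over $T$, is therefore at most

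$$2\exp\big(2m\rho J_e(\pi)\big)/N^3\le2n^{1/4}/N^3 .$$

Summing over the blocks bounds the total Kullback–Leibler divergence by $2n^{1/4}/N^2\le8n^{-1/4}$. In the comparison experiment, the test label is independent of the learners' inputs. By Pinsker's inequality, the error is at least $1/2-2n^{-1/8}$.

*Conclusion.* If $\delta\le4n^{-1/8}$, the required bound on $\delta$ already holds. Otherwise the errors in the two cases differ by at least $\delta/2$. The players know the test label, so $O(\delta^{-2})$ independent simulations tell the cases apart. Sherstov's theorem gives $B/\delta^2=\Omega(n^{1/8}/(2^KK))$, which is the claim. □

As an application, fix $\Delta$ and take one learner for each set of $\Delta$ views. Let $\Gamma_\Delta$ be the edge of the alternating decision list, defined as in Section 5.1 with functions of $\Delta$ bits. By the minimax theorem, some convex combination of these functions separates the two labels with a gap of $2\Gamma_\Delta$. Centering it and rounding its coefficients gives an integer polynomial of degree at most $\Delta$ whose sign is the list. The absolute values of its coefficients sum to at most $k^{O(\Delta)}/\Gamma_\Delta$. Beigel [4] proved that this sum must be $2^{\Omega(k/\Delta^2)}$. Hence $\Gamma_\Delta=2^{-\Omega(k)}$, and some balanced $\pi$ has $J_e(\pi)=2^{-\Omega(k)}$ for all $e$.

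Now take $\log_2n=k^{\Delta+1}$ and $B\le n^{1/10}$. By Theorem A.1, reaching error $1/4$ requires $2^{\Omega(k)}$ examples, while $O(k^{\Delta+2})$ suffice on pooled data. The exponential gap thus persists for overlapping subsets of any fixed size.
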